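# On the Formulas Preserved by Probabilistic Alternating Forward Simulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Pang introduced probabilistic alternating forward simulation and stated that it preserves I-PATL, a positive fragment of probabilistic alternating-time temporal logic. We show that this statement is false, and determine exactly how much of it can be saved. We work with finite two-player game structures and a logic containing I-PATL, in which only propositions are negated, the temporal operators are next and until, and thresholds on unbounded until are strict. A formula passes from a state to the whole support of every simulating distribution if and only if it can be written with the single modality "player I surely enforces in one step". It passes from a state to every simulating *state* if and only if it is equivalent to a conjunction of formulas from an explicit fixed-point grammar. In that grammar, no threshold strictly between 0 and 1 is nested inside another.

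## 1 Introduction

A simulation relation is useful in verification because it carries properties from one system to another. A soundness theorem names a logic whose formulas are carried over. A preservation theorem adds a converse: every formula that is carried over can be rewritten in a given syntactic form. It therefore marks the limit of any soundness theorem for the logic. We prove such a theorem for forward simulation in probabilistic games.

*Related work.* Probabilistic simulation [SL95] relates states to states. Segala's forward simulation [Seg95] relates states to distributions, and characterizes the trace distribution precongruence [LSV07]. For non-probabilistic games, alternating simulation is characterized by the positive fragment of ATL$^\star$ for a fixed coalition [AHKV98]. Zhang and Pang [ZP10] combine these notions. Their Theorem 1 states that probabilistic alternating forward simulation preserves I-PATL, a fragment of the logic PATL of [CL07].

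Later characterizations start from a relation and design a logic for it, or the other way round. There are logics on distributions for forward simulation of processes [DvG10] and for probabilistic alternating simulation [ZP22], and there are relations that match PCTL [SZGN13]. Game relations matching the quantitative $\mu$-calculus are studied in [dAMRS08]. Preservation theorems are well established for non-probabilistic logics [DH00,Mai00,FV18]. We know of none for forward simulation and a logic with nested probability thresholds.

*Our contribution.* The folklore example of an early and a late coin toss already refutes Theorem 1 of [ZP10] (Example 1). Our main work is to find all the formulas for which no counterexample exists. Let a state $s$ be simulated by a distribution $\Theta$. We characterize the formulas that always pass from $s$ to

1. every state in the support of $\Theta$, as [ZP10] claims;
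2. some state in the support of $\Theta$;
3. the state $t$, when $\Theta$ is the point distribution on $t$.

The three characterizations (Theorem 2) hold over finite two-player structures, for the positive next-and-until logic of Sect. 4. The first class contains only qualitative properties of bounded depth. The third is the relevant one for comparing initial states, and it consists of the conjunctions of formulas from the second.

The grammar for the second class resembles the completely additive fragment of the $\mu$-calculus [FV18]. It has an additional tie-breaking operator, which is an instance of the lexicographic description of convex sets going back to [HW52]. We show that this operator cannot be dropped.

*Structure of the paper.* Sects. 2 and 3 fix notation and define some operations on game structures. Sect. 4 presents the logic and its fragments, and Sect. 5 the simulation relations. Soundness of the fragments is proved in Sect. 6, and the converse in Sect. 7. Sect. 8 lists what remains open.

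## 2 Preliminaries

All distributions have finite support. We write $\lceil\Delta\rceil$ for the support of $\Delta$, $\overline s$ for the point distribution on $s$, and $\Delta\cdot h$ for $\sum_s\Delta(s)h(s)$. The indicator function of a property $\phi$ is $[\phi]$.

Let $\mathcal R$ relate states to distributions. Its *forward lifting* relates $\sum_i p_i\overline{s_i}$ to $\sum_i p_i\Theta_i$ whenever the $p_i$ are positive and sum to 1, and $s_i\,\mathcal R\,\Theta_i$ for all $i$. The lifting is closed under convex combinations.

Fix a finite nonempty set $\mathtt{Prop}$ of propositions. A *label* is a subset $\ell$ of $\mathtt{Prop}$. We also write $\ell$ for the conjunction of literals that describes it.

## 3 Probabilistic Game Structures

A *probabilistic game structure* (PGS) has two players, I and II, and finitely many states. Each state $s$ has a label $\mathcal L(s)$ and a finite nonempty set of actions for each player. Each pair of actions determines a successor distribution $\delta(s,a,b)$. Action sets can be made independent of the state, as in [ZP10], by duplicating actions.

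A *mixed action* is a distribution on actions, and $\delta$ extends bilinearly to mixed actions $x$ of I and $y$ of II. A strategy maps finite state sequences to mixed actions. A *play* is an infinite state sequence. For a function $h$ from states to $[0,1]$, put

$$\mathrm{Pre}\,h(s)=\max_x\min_y\ \delta(s,x,y)\cdot h .$$

By a *state* we mean a state of any PGS. Finitely many states can be placed in one PGS by disjoint union, and adding new states does not affect the old ones.

**Operations on States**

For each label $\ell$ there are two special states with that label. At $\top_\ell$, player I chooses a label $\ell'$ and the play moves to $\top_{\ell'}$. At $\bot_\ell$, player II chooses $\ell'$ and the play moves to $\bot_{\ell'}$.

Each operation below creates one new state. In the first three, all arguments have the same label, which the new state inherits.

- At $s\sqcup t$, player I chooses a side and an action on that side. Player II chooses an action for each side. The transition is that of the chosen side.
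- The state $s\sqcap t$ is defined in the same way, with the players exchanged.
- At $\mathrm{mix}(\Theta)$, the players choose actions $a_t$ and $b_t$ for every $t\in\lceil\Theta\rceil$. The outcome is $\sum_t\Theta(t)\delta(t,a_t,b_t)$.
- The state $\mathrm{next}(\Delta)$ has the empty label, no choices, and outcome $\Delta$.

**Lemma 1.** *At $s\sqcup t$ and $s\sqcap t$, the function $\mathrm{Pre}\,h$ takes the maximum and the minimum, respectively, of its values at $s$ and $t$. Moreover, $\mathrm{Pre}\,h(\mathrm{mix}(\Theta))=\Theta\cdot\mathrm{Pre}\,h$ and $\mathrm{Pre}\,h(\mathrm{next}(\Delta))=\Delta\cdot h$.*

*Proof.* A mixed action on tuples acts only through its marginals, so each component can be optimized separately. A player who chooses the side takes the better one. □

## 4 Probabilistic Alternating-Time Temporal Logic

The logic $\mathbb L$ has the following state formulas $\phi$ and path formulas $\psi$:

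$$\phi:=\mathit{true}\mid\mathit{false}\mid p\mid\neg p\mid\phi\wedge\phi\mid\phi\vee\phi\mid\langle\!\langle A\rangle\!\rangle^{\bowtie\alpha}\psi$$

$$\psi:=\phi\mid\psi\wedge\psi\mid\psi\vee\psi\mid\bigcirc\psi\mid\psi\,\mathtt U\,\psi$$

Here $A$ is $\{\mathrm I\}$ or $\emptyset$, $\bowtie\in\{>,\ge\}$, and $\alpha\in[0,1]$. The *leaves* of $\psi$ are the state formulas, other than constants, from which it is built. We call $\psi$ *bounded* if it has no $\mathtt U$ outside its leaves. The comparison $\ge$ is allowed only for bounded $\psi$.

Bounded until $\mathtt U^{\le k}$ is definable with $\bigcirc$, so $\mathbb L$ contains the logic I-PATL of [ZP10]. The thresholds "$\ge0$" and "$>1$" give constants, and we assume they do not occur. A formula is *$\emptyset$-free* if it does not contain $\langle\!\langle\emptyset\rangle\!\rangle$.

Path formulas have their usual meaning on plays. A state satisfies $\langle\!\langle A\rangle\!\rangle^{\bowtie\alpha}\psi$ if $A$ has a strategy such that $\psi$ has probability $\bowtie\alpha$ for all strategies of the other players. Equivalence $\equiv$ means agreement on all states. The *value* $v_\psi(s)$ is the supremum over strategies of I of the infimum over strategies of II of the probability of $\psi$ from $s$.

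**Values and Unfolding**

For a set $B$ of leaves, the *derivative* $\psi/B$ is defined as follows. A leaf becomes *true* if it is in $B$ and *false* otherwise. Derivation commutes with constants, $\wedge$ and $\vee$, and

$$(\bigcirc\psi)/B=\psi,\qquad(\psi_1\mathtt U\psi_2)/B=\psi_2/B\ \vee\ \bigl(\psi_1/B\wedge(\psi_1\mathtt U\psi_2)\bigr).$$

Write $\psi/s$ when $B$ is the set of leaves true at $s$. A play $s\rho$ satisfies $\psi$ iff $\rho$ satisfies $\psi/s$. If $B\subseteq B'$, then $\psi/B$ implies $\psi/B'$.

Iterated derivatives are Boolean combinations of subformulas of $\psi$, so there are finitely many up to propositional equivalence. A bounded formula becomes a constant after a fixed number of derivations. The least such number is its *height*. Let $\psi^k$ be the bounded formula obtained by replacing each $\mathtt U$ outside the leaves by $\mathtt U^{\le k}$.

**Lemma 2.**

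1. $v_\psi(s)=\mathrm{Pre}\,v_{\psi/s}(s)$.
2. $v_\psi=\sup_k v_{\psi^k}$.
3. *A formula $\langle\!\langle\mathrm I\rangle\!\rangle^{\bowtie\alpha}\psi$ of $\mathbb L$ holds at $s$ iff $v_\psi(s)\bowtie\alpha$.*

*Proof.* A play satisfies $\psi$ iff derivation along it eventually reaches *true*. Thus $\psi$ is a reachability objective in the finite product of the PGS with the derivatives.

In a finite concurrent reachability game, the value satisfies the one-step equation and is the limit of the finite-horizon values. The opponent has an optimal strategy, and for a finite horizon both players have one. These facts are in [dAM04]; see also [ZP10, Lemma 2]. They give (1) and (3).

For (2), note that $\psi$ is the increasing union of the open sets $\psi^k$. By compactness, each finite-horizon reachability event is contained in one of them. □

Put $\mathsf{Sure}\,\phi=\langle\!\langle\mathrm I\rangle\!\rangle^{\ge1}\bigcirc\phi$ and $\mathsf{Pos}\,\phi=\langle\!\langle\mathrm I\rangle\!\rangle^{>0}\bigcirc\phi$. Whether $\mathrm{Pre}\,h(s)=1$ depends only on the set where $h=1$, and whether $\mathrm{Pre}\,h(s)>0$ depends only on the set where $h>0$. Hence

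$$\langle\!\langle\mathrm I\rangle\!\rangle^{\ge1}\bigcirc\psi\equiv\mathsf{Sure}\,\langle\!\langle\mathrm I\rangle\!\rangle^{\ge1}\psi,\qquad\langle\!\langle\mathrm I\rangle\!\rangle^{>0}\bigcirc\psi\equiv\mathsf{Pos}\,\langle\!\langle\mathrm I\rangle\!\rangle^{>0}\psi.\tag{1}$$

Monotonicity of derivatives gives

$$\langle\!\langle A\rangle\!\rangle^{\bowtie\alpha}\psi\equiv\bigvee_B\Bigl(\bigwedge B\ \wedge\ \langle\!\langle A\rangle\!\rangle^{\bowtie\alpha}\bigcirc(\psi/B)\Bigr).\tag{2}$$

An *atom* is an $\emptyset$-free formula $a=\langle\!\langle\mathrm I\rangle\!\rangle^{\bowtie\alpha}\bigcirc\psi$. Its *gauge* is $g_a=\mathrm{Pre}\,v_\psi$ and its threshold is $\alpha_a=\alpha$. Thus $a$ holds at $s$ iff $g_a(s)\bowtie\alpha_a$. The atom is *strict* if $\bowtie$ is $>$.

Apply (2) to the outermost modalities of an $\emptyset$-free formula, then to the leaves this exposes, and so on. The result is a positive Boolean combination of literals and atoms, called the *unfolding* of the formula. By Lemma 1, it follows that $s\sqcup t$ satisfies every $\emptyset$-free formula that holds at $s$ or at $t$.

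**The Fragments $\mathbb U$ and $\mathbb E$**

The fragment $\mathbb U$ is given by

$$\theta:=\mathit{true}\mid\mathit{false}\mid p\mid\neg p\mid\theta\wedge\theta\mid\theta\vee\theta\mid\mathsf{Sure}\,\theta .$$

A path formula is *flat* if its leaves are in $\mathbb U$. The fragment $\mathbb E$ consists of the closed formulas of

$$\eta:=\mathit{true}\mid\mathit{false}\mid\eta\vee\eta\mid\theta\wedge\eta\mid\langle\!\langle\mathrm I\rangle\!\rangle^{>\alpha}\psi\mid\mathsf{Tie}_{\psi,\alpha}(\eta)\mid\mathsf{Pos}\,\eta\mid X\mid\mu X.\eta$$

where $\theta\in\mathbb U$, $\psi$ is flat, and $\mu$ is the least fixed point on sets of states. The operator $\mathsf{Tie}$ requires $\psi$ to be bounded, and is defined by

$$\mathsf{Tie}_{\psi,\alpha}(\eta)=\langle\!\langle\mathrm I\rangle\!\rangle^{>\alpha}\psi\ \vee\ \bigl(\langle\!\langle\mathrm I\rangle\!\rangle^{\ge\alpha}\psi\wedge\eta\bigr).$$

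It compares $v_\psi$ with $\alpha$, and lets $\eta$ decide in case of equality.

## 5 Probabilistic Alternating Simulation Relations

**Definition 1 ([ZP10]).** *A relation $\mathcal R$ between states and distributions is a forward I-simulation if $s\,\mathcal R\,\Theta$ implies the following.*

- *Every $t\in\lceil\Theta\rceil$ has the label of $s$.*
- *For every $x$ at $s$ there are $x_t$ at the states $t\in\lceil\Theta\rceil$ such that, for all $y_t$ at these states, there is $y$ at $s$ for which the lifting of $\mathcal R$ relates $\delta(s,x,y)$ to $\sum_t\Theta(t)\delta(t,x_t,y_t)$.*

We call $(x_t)$ and $y$ the *answers*. The largest forward I-simulation is $\sqsubseteq_{\mathsf f}$, and $s\sqsubseteq_{\mathsf f}t$ means $s\sqsubseteq_{\mathsf f}\overline t$. A forward I-simulation that uses only point distributions is an ordinary probabilistic alternating I-simulation. The largest of these is $\sqsubseteq$, and it is reflexive.

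**Definition 2.** *A formula $\phi$ is*

- universally preserved *if $s\models\phi$ and $s\sqsubseteq_{\mathsf f}\Theta$ imply that all states of $\lceil\Theta\rceil$ satisfy $\phi$;*
- existentially preserved *if they imply that some state of $\lceil\Theta\rceil$ satisfies $\phi$;*
- preserved *if $s\models\phi$ and $s\sqsubseteq_{\mathsf f}t$ imply $t\models\phi$.*

Each condition implies the next. Theorem 1 of [ZP10] asserts the first for all of I-PATL. Even the third fails.

*Example 1.* Neither player has a choice. There are two absorbing states $e$ and $o$, and $p$ holds only at $e$. The other transitions are

$$s_0\to\overline{s_1},\quad s_1\to\tfrac12\overline e+\tfrac12\overline o,\qquad t_0\to\tfrac12\overline{t_1}+\tfrac12\overline{t_2},\quad t_1\to\overline e,\quad t_2\to\overline o .$$

Then $s_1\sqsubseteq_{\mathsf f}\frac12\overline{t_1}+\frac12\overline{t_2}$, and so $s_0\sqsubseteq_{\mathsf f}t_0$. The I-PATL formula $\mathsf{Sure}\,\langle\!\langle\mathrm I\rangle\!\rangle^{\ge1/2}\bigcirc p$ holds at $s_0$ and fails at $t_0$. □

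The proof in [ZP10] bounds a probability averaged over the simulating distribution, and then reads this as a bound at each state of the support. Lemma 4 below is the averaged statement. First we check that our operations respect simulation.

**Lemma 3.**

1. *$\mathrm{mix}(\Theta)\sqsubseteq_{\mathsf f}\Theta$. If the lifting of $\sqsubseteq_{\mathsf f}$ relates $\Delta$ to $\Theta$, then $\mathrm{next}(\Delta)\sqsubseteq_{\mathsf f}\mathrm{next}(\Theta)$.*
2. *If $s\sqsubseteq_{\mathsf f}\Theta$ and $t\sqsubseteq_{\mathsf f}\Theta$, then $s\sqcup t\sqsubseteq_{\mathsf f}\Theta$.*
3. *If $s\sqsubseteq_{\mathsf f}t$ and $r$ has their label, then $s\sqcup r\sqsubseteq_{\mathsf f}t\sqcup r$ and $s\sqcap r\sqsubseteq_{\mathsf f}t\sqcap r$.*

*Proof.* It suffices to give answers whose outcomes are related by the lifting of $\sqsubseteq_{\mathsf f}$, since the new pair can then be added to $\sqsubseteq_{\mathsf f}$.

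(1) Answer $x$ by its marginals, and $(y_t)$ by their product. The two outcomes are equal. The claim about $\mathrm{next}$ is immediate.

(2) Write $x=\lambda x^1+(1-\lambda)x^2$, with $x^1$ at $s$ and $x^2$ at $t$. Let $(x^1_u)$ and $(x^2_u)$ be their answers, and play $\lambda x^1_u+(1-\lambda)x^2_u$ at $u\in\lceil\Theta\rceil$. Given $(y_u)$, the two simulations supply answers at $s$ and at $t$. Take their product. The outcomes are then convex combinations, with the same weights, of related distributions.

(3) Split $x$ into its parts for $s$ and for $r$: as in (2) for $\sqcup$, and by taking marginals for $\sqcap$. Replace the part for $s$ by its answer at $t$ and recombine. Treat the action of II in the same way, from $t$ back to $s$. Again the outcomes are matching convex combinations of related distributions. □

Call $h$ *$\mathcal R$-convex* if $h(s)\le\Theta\cdot h$ whenever $s\,\mathcal R\,\Theta$, and *convex* if this holds for $\sqsubseteq_{\mathsf f}$. Thus $\phi$ is universally preserved iff $[\phi]$ is convex.

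**Lemma 4.** *Let $\mathcal R$ be a forward I-simulation.*

1. *If $h$ is $\mathcal R$-convex, so is $\mathrm{Pre}\,h$.*
2. *If $[\chi]$ is $\mathcal R$-convex for every leaf $\chi$ of $\psi$, then $v_\psi$ is $\mathcal R$-convex.*

*Proof.* Let $s\,\mathcal R\,\Theta$.

(1) Take $x$ optimal for $h$ at $s$, with answer $(x_t)$. Let $y_t$ be a best reply to $x_t$, and let $y$ answer $(y_t)$. Then

$$\mathrm{Pre}\,h(s)\le\delta(s,x,y)\cdot h\le\sum_t\Theta(t)\,\delta(t,x_t,y_t)\cdot h\le\Theta\cdot\mathrm{Pre}\,h .$$

(2) For bounded $\psi$, use induction on the height. Every leaf true at $s$ is true throughout $\lceil\Theta\rceil$, so $\psi/s$ implies $\psi/t$ for each $t\in\lceil\Theta\rceil$. By Lemma 2(1) and part (1),

$$v_\psi(s)=\mathrm{Pre}\,v_{\psi/s}(s)\le\Theta\cdot\mathrm{Pre}\,v_{\psi/s}\le\Theta\cdot v_\psi .$$

The unbounded case follows from Lemma 2(2). □

For $\sqsubseteq$, convexity is just monotonicity, and a threshold on a monotone function is again monotone. Induction on formulas recovers the following part of [ZP10, Theorem 1].

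**Corollary 1.** *Let $s\sqsubseteq t$. Every $\emptyset$-free formula true at $s$ is true at $t$, and $v_\psi(s)\le v_\psi(t)$ for every $\emptyset$-free $\psi$.*

We have $\bot_{\mathcal L(s)}\sqsubseteq s\sqsubseteq\top_{\mathcal L(s)}$, because the player who chooses the next label can reproduce any distribution of labels. At the special states one player can produce any play through them, so all values there are 0 or 1. For $\emptyset$-free $\psi$, it follows that:

> $(\ast)$ If $v_\psi$ is not identically 0, it equals 1 at some $\top_\ell$. If it is not identically 1, it equals 0 at some $\bot_\ell$.

## 6 Forward I-Simulation is Sound for $\mathbb U$ and $\mathbb E$

**Theorem 1.** *Formulas of $\mathbb U$ are universally preserved. Formulas of $\mathbb E$ are existentially preserved, and their conjunctions are preserved.*

*Proof.* Literals are universally preserved, and this property is closed under $\wedge$ and $\vee$. If $[\theta]$ is convex, so is $\mathrm{Pre}[\theta]$. A convex function that equals 1 at $s$ equals 1 throughout the support of any simulating distribution. This deals with $\mathsf{Sure}$. By Lemma 4, $v_\psi$ is convex for every flat $\psi$.

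Fix a PGS. Call a set $Z$ of its states *stable* if $s\in Z$ and $s\sqsubseteq_{\mathsf f}\Theta$ imply that $\lceil\Theta\rceil$ meets $Z$. We show that every $\eta$ denotes a stable set when its free variables do. This is clear for constants, variables, $\vee$ and $\theta\wedge\eta$. For $\langle\!\langle\mathrm I\rangle\!\rangle^{>\alpha}\psi$ it follows from convexity. A least fixed point is reached by finitely many iterations from the stable set $\emptyset$. Two cases remain. In both, let $s\sqsubseteq_{\mathsf f}\Theta$.

Suppose $s\models\mathsf{Tie}_{\psi,\alpha}(\eta)$. If $v_\psi>\alpha$ somewhere on $\lceil\Theta\rceil$, we are done. Otherwise $\alpha\le v_\psi(s)\le\Theta\cdot v_\psi\le\alpha$, so $v_\psi=\alpha$ at $s$ and throughout $\lceil\Theta\rceil$. Then $s\models\eta$. Hence some $t\in\lceil\Theta\rceil$ satisfies $\eta$, and this $t$ satisfies $\mathsf{Tie}_{\psi,\alpha}(\eta)$.

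Suppose $x$ witnesses $s\models\mathsf{Pos}\,\eta$, and let $(x_t)$ answer it. If no $t\in\lceil\Theta\rceil$ satisfies $\mathsf{Pos}\,\eta$, there are replies $y_t$ whose outcomes give $\eta$ probability 0. Let $y$ answer them. The distribution $\delta(s,x,y)$ gives $\eta$ positive probability, so some $s_i$ in the lifting satisfies $\eta$. By stability, $\Theta_i$ gives $\eta$ positive probability, a contradiction.

Finally, preserved formulas are closed under conjunction. □

## 7 No Other Formula of $\mathbb L$ is Preserved

The empty coalition can be removed first. The proof is in Appendix A.

**Lemma 5.** *Every preserved formula of $\mathbb L$ is equivalent to an $\emptyset$-free one.*

**Postponing a Coin Toss**

Let $\phi$ be $\emptyset$-free. Using (1) and (2), we can write it with constants, literals, $\wedge$, $\vee$, $\mathsf{Sure}$, and atoms whose threshold is below 1. The rewriting terminates because "$\ge1$" is applied only to bounded path formulas.

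Fix such a form. Obtain $\phi^\flat$ by replacing each of its outermost atoms with threshold below 1 by *true* if the atom is satisfiable, and by *false* otherwise. Then $\phi^\flat\in\mathbb U$, and $\phi$ implies $\phi^\flat$. For a path formula $\psi$, apply $\flat$ to each leaf. This gives a flat formula $\psi^\flat$.

We show that every model $t$ of $\phi^\flat$ occurs in a distribution that simulates a model of $\phi$. The distribution is

$$t_\lambda=\lambda\overline t+(1-\lambda)\overline{\top_{\mathcal L(t)}},$$

where the $\top$-states are taken disjoint from the PGS of $t$. The simulated state postpones the choice between these two components for as long as the formula requires.

For functions from states to $[0,1]$, write $h\rightsquigarrow h'$ if the following holds. For every $t$ with $h'(t)>0$ and all sufficiently small $\lambda\ge0$, there is a state $s\sqsubseteq_{\mathsf f}t_\lambda$ with

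$$h(s)\ge\lambda h'(t)+1-\lambda .$$

**Lemma 6.** *Let $\phi$ and $\psi$ be $\emptyset$-free, with $\psi$ bounded.*

1. *If $h\rightsquigarrow h'$, then $\mathrm{Pre}\,h\rightsquigarrow\mathrm{Pre}\,h'$.*
2. $[\phi]\rightsquigarrow[\phi^\flat]$.
3. $v_\psi\rightsquigarrow v_{\psi^\flat}$.

*Proof.* (1) Let $\mathrm{Pre}\,h'(t)>0$. Let $N$ be the nonempty set of states $u$ in the PGS of $t$ with $h'(u)>0$. For actions $a,b$ at $t$ and $u\in N$, put

$$m_{abu}=\lambda\,\delta(t,a,b)(u)+\frac{1-\lambda}{|N|},\qquad\lambda_{abu}=\frac{\lambda\,\delta(t,a,b)(u)}{m_{abu}} .$$

All $\lambda_{abu}$ tend to 0 with $\lambda$. For small $\lambda$, the hypothesis therefore gives states $s_{abu}\sqsubseteq_{\mathsf f}u_{\lambda_{abu}}$ with $h(s_{abu})\ge\lambda_{abu}h'(u)+1-\lambda_{abu}$. Give $s$ the label and the actions of $t$, and put

$$\delta(s,a,b)=\sum_{u\in N}m_{abu}\,\overline{s_{abu}}+\sum_{u\notin N}\lambda\,\delta(t,a,b)(u)\,\overline u .$$

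The lifting of $\sqsubseteq_{\mathsf f}$ relates this distribution to

$$\lambda\,\delta(t,a,b)+(1-\lambda)\Gamma,\qquad\text{where }\ \Gamma=\frac1{|N|}\sum_{u\in N}\overline{\top_{\mathcal L(u)}} .$$

Player I can produce $\Gamma$ at $\top_{\mathcal L(t)}$. Doing so, and copying mixed actions between $s$ and $t$, shows $s\sqsubseteq_{\mathsf f}t_\lambda$.

Since $h'$ vanishes outside $N$, we also have

$$\delta(s,a,b)\cdot h\ge\lambda\,\delta(t,a,b)\cdot h'+1-\lambda$$

for all $a,b$. Hence $\mathrm{Pre}\,h(s)\ge\lambda\,\mathrm{Pre}\,h'(t)+1-\lambda$.

(2) Given $t\models\phi^\flat$, we need a state $s\sqsubseteq_{\mathsf f}t_\lambda$ that satisfies $\phi$. Use induction on the form fixed above.

- For a constant or literal, take $\mathrm{mix}(t_\lambda)$.
- For a disjunction, take a witness for one disjunct. For a conjunction, join the two witnesses by $\sqcup$ and use Lemma 3(2).
- For $\mathsf{Sure}\,\chi$, apply part (1) to $[\chi]\rightsquigarrow[\chi^\flat]$.
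- Let $a$ be a satisfiable atom with $\alpha_a<1$. By $(\ast)$, its gauge is 1 at every $\top_\ell$. So $g_a(\mathrm{mix}(t_\lambda))\ge1-\lambda>\alpha_a$ for small $\lambda$.

(3) Use induction on the height. For a constant, take $\mathrm{mix}(t_\lambda)$. Otherwise let $B$ be the set of leaves $\chi$ of $\psi$ with $t\models\chi^\flat$. Then $v_{\psi^\flat}(t)=\mathrm{Pre}\,v_{(\psi/B)^\flat}(t)$. The induction hypothesis and part (1) give $s'\sqsubseteq_{\mathsf f}t_\lambda$ with

$$\mathrm{Pre}\,v_{\psi/B}(s')\ge\lambda v_{\psi^\flat}(t)+1-\lambda .$$

Join $s'$ by $\sqcup$ with the witnesses that part (2) gives for all $\chi\in B$. The resulting state $s$ is simulated by $t_\lambda$ and satisfies all of $B$. Therefore $v_\psi(s)\ge\mathrm{Pre}\,v_{\psi/B}(s)\ge\mathrm{Pre}\,v_{\psi/B}(s')$. □

**Corollary 2.** *Let $\phi$ and $\psi$ be $\emptyset$-free.*

1. *A state satisfies $\phi^\flat$ iff it lies in the support of a distribution that simulates some model of $\phi$. In particular, $\phi$ is universally preserved iff $\phi\equiv\phi^\flat$.*
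2. *If $v_\psi$ is convex, then $v_\psi=v_{\psi^\flat}$.*

*Proof.* (1) One direction is Lemma 6(2) with $\lambda>0$. The other is Theorem 1, since $\phi$ implies $\phi^\flat$.

(2) Clearly $v_\psi\le v_{\psi^\flat}$. Fix $t$ and $k$, and let $c=v_{(\psi^\flat)^k}(t)$. If $c>0$, apply Lemma 6(3) to $\psi^k$. For some $\lambda>0$ and some $s\sqsubseteq_{\mathsf f}t_\lambda$,

$$\lambda c+1-\lambda\le v_\psi(s)\le t_\lambda\cdot v_\psi\le\lambda v_\psi(t)+1-\lambda .$$

So $c\le v_\psi(t)$ in all cases. Take the supremum over $k$. □

**Preserved Atoms**

A Boolean combination might be preserved because the failures of its atoms compensate for each other. With two players this cannot happen. Call an atom *good* if it is preserved and is neither valid nor unsatisfiable.

**Lemma 7.** *Let $\phi$ be $\emptyset$-free and preserved, and let $\ell$ be a label. On states labelled $\ell$, the formula $\phi$ is equivalent to a positive Boolean combination of the good atoms of its unfolding.*

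*Proof.* Consider states labelled $\ell$. Let $\tau(s)$ be the set of atoms of the unfolding that hold at $s$. The truth of $\phi$ is a monotone function of $\tau(s)$. By Lemma 1, $\tau$ turns $\sqcup$ into union and $\sqcap$ into intersection.

Let $s\models\phi$ and $t\not\models\phi$. We claim that $\tau(s)\setminus\tau(t)$ contains a good atom. The lemma follows: $\phi$ is then the disjunction, over its models $s$, of the conjunction of the good atoms in $\tau(s)$.

Choose $s'\models\phi$ and $t'\not\models\phi$ so that $D=\tau(s')\setminus\tau(t')$ is contained in $\tau(s)\setminus\tau(t)$ and is minimal under inclusion. By monotonicity, $D$ is nonempty. For any state $r$ labelled $\ell$, put

$$m(r)=(r\sqcap s')\sqcup t',\qquad\text{so that}\quad\tau(m(r))=\tau(t')\cup(\tau(r)\cap D).$$

If $m(r)\models\phi$, the pair $(m(r),t')$ has difference $\tau(r)\cap D$, and minimality gives $D\subseteq\tau(r)$. If $m(r)\not\models\phi$, the pair $(s',m(r))$ has difference $D\setminus\tau(r)$, and minimality gives $D\cap\tau(r)=\emptyset$. Thus, for any $a\in D$,

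$$r\models a\quad\text{iff}\quad m(r)\models\phi .$$

By Lemma 3(3), $r\sqsubseteq_{\mathsf f}r'$ implies $m(r)\sqsubseteq_{\mathsf f}m(r')$. So $a$ is preserved between states labelled $\ell$.

For states with another label, replace $r$ and $r'$ by new states with the same transitions and label $\ell$. This keeps both the simulation and the truth of $a$. Hence $a$ is preserved. It holds at $s'$ and fails at $t'$, so it is good. □

**Lemma 8.** *Let $a=\langle\!\langle\mathrm I\rangle\!\rangle^{\bowtie\alpha}\bigcirc\psi$ be a good atom.*

1. *If $\alpha=1$, then $\langle\!\langle\mathrm I\rangle\!\rangle^{\ge1}\psi$ is universally preserved, and $a$ is equivalent to a formula of $\mathbb U$.*
2. *If $\alpha=0$, then $\langle\!\langle\mathrm I\rangle\!\rangle^{>0}\psi$ is existentially preserved.*
3. *If $0<\alpha<1$, then $v_\psi=v_{\psi^\flat}$.*

*Proof.* Let $s\sqsubseteq_{\mathsf f}\Theta$. Then $\mathrm{next}(\overline s)\sqsubseteq_{\mathsf f}\mathrm{next}(\Theta)$, and the gauges of $a$ at these states are $v_\psi(s)$ and $\Theta\cdot v_\psi$. This proves part (2) and the first claim of part (1). The second claim follows from equation (1) and Corollary 2(1).

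For part (3), it suffices by Corollary 2(2) to show that $v_\psi$ is convex. Suppose $v_\psi(s)>c>\Theta\cdot v_\psi$. By $(\ast)$, $v_\psi$ takes both values 0 and 1. So for small $\lambda>0$ there is a distribution $\Gamma$ with $\lambda c+(1-\lambda)\,\Gamma\cdot v_\psi=\alpha$. Now

$$\mathrm{next}(\lambda\overline s+(1-\lambda)\Gamma)\ \sqsubseteq_{\mathsf f}\ \mathrm{next}(\lambda\Theta+(1-\lambda)\Gamma).$$

The gauge is above $\alpha$ on the left and below $\alpha$ on the right. This contradicts preservation. □

**Breaking Ties**

For a non-strict atom $a$, let $a^>$ be its strict version, read as *false* if $\alpha_a=1$. A *chain* over a set of atoms is *true*, or a strict atom from the set, or a formula $a^>\vee(a\wedge\kappa)$, where $a$ is a non-strict atom from the set and $\kappa$ is a chain.

**Lemma 9.** *Let $\chi$ be $\emptyset$-free and existentially preserved, and let $\ell$ be a label. On states labelled $\ell$, the formula $\chi$ is equivalent to a finite disjunction of chains over the good atoms of its unfolding.*

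*Proof.* Consider states labelled $\ell$. Now let $\tau(s)$ be the set of good atoms of the unfolding that hold at $s$. By Lemma 7, the truth of $\chi$ is a monotone function of $\tau(s)$.

Let $W$ be the class of states that violate $\chi$. If $\lceil\Theta\rceil\subseteq W$, then $\mathrm{mix}(\Theta)\in W$, by Lemma 3(1) and existential preservation. For a set $J$ of good atoms, let $W_J=\{r\in W\mid J\subseteq\tau(r)\}$.

*Claim.* For $r,r'\in W_J$, there are states in $W_J$ whose gauges are arbitrarily close to those of $r\sqcup r'$.

On the triangle $T=\{(\beta,\gamma)\mid\beta,\gamma\ge0,\ \beta+\gamma\le1\}$, put

$$u(\beta,\gamma)=\mathrm{mix}\bigl(\beta\,\overline r+\gamma\,\overline{r'}+(1-\beta-\gamma)\,\overline{r\sqcup r'}\bigr).$$

All these states satisfy the atoms of $J$. Let $K=\{(\beta,\gamma)\in T\mid u(\beta,\gamma)\in W\}$. Membership in $W$ depends only on the gauges, which are affine in $(\beta,\gamma)$. Since $W$ is closed under $\mathrm{mix}$, the set $K$ is convex. It contains $(1,0)$ and $(0,1)$. We must show that its closure contains $(0,0)$.

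If $g_a(r)\ge g_a(r')$, then

$$g_a(u(\beta,\gamma))=g_a(r)-\gamma\,(g_a(r)-g_a(r')),$$

which depends on $\gamma$ alone. In the other case the gauge depends on $\beta$ alone. So membership in $K$ depends only on how $\beta$ and $\gamma$ compare with finitely many breakpoints.

Let $(\beta_0,\gamma_0)$ minimize $\beta+\gamma$ on the closure of $K$. Suppose $\beta_0>0$, so that $\gamma_0<1$. Choose $0<d<\beta_0$ such that neither side of the open box

$$Q=(\beta_0-d,\beta_0)\times(\gamma_0,\gamma_0+d)$$

contains a breakpoint. The segment from $(\beta_0,\gamma_0)$ to $(0,1)$ lies in the closure of $K$ and enters $Q$. Hence $Q$ meets $K$, and therefore $Q\cap T\subseteq K$. But then $(\beta_0-d/2,\gamma_0+d/4)\in K$, contradicting minimality. So $\beta_0=0$, and symmetrically $\gamma_0=0$. This proves the claim.

Fix $s\models\chi$. By downward induction on $J\subseteq\tau(s)$, we construct a chain $\kappa_J$ that holds at $s$ and fails throughout $W_J$. If $W_J$ is empty, take *true*.

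Otherwise, some $a\in\tau(s)\setminus J$ has $g_a\le\alpha_a$ throughout $W_J$. If not, each $a\in\tau(s)\setminus J$ would have $g_a>\alpha_a$ somewhere in $W_J$. Repeated use of the claim would give one state $r\in W_J$ satisfying all these strict inequalities. Then $\tau(r)\supseteq\tau(s)$, so $r\models\chi$, a contradiction.

If this $a$ is strict, take $\kappa_J=a$. Otherwise take $\kappa_J=a^>\vee(a\wedge\kappa_{J\cup\{a\}})$.

The chain $\kappa_\emptyset$ holds at $s$ and implies $\chi$ on states labelled $\ell$. Its construction selects each atom at most once, so only finitely many chains arise as $s$ varies. Take their disjunction. □

**The Preservation Theorem**

To recognize least fixed points we use truncations. Let $s^{(0)}=\bot_{\mathcal L(s)}$. Let $s^{(d+1)}$ have the label, actions and probabilities of $s$, with each successor $u$ replaced by $u^{(d)}$. The next lemma is proved in Appendix B.

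**Lemma 10.** *We have $s^{(d)}\sqsubseteq s$. If $s$ satisfies an $\emptyset$-free formula of $\mathbb L$, then so does $s^{(d)}$ for all large $d$.*

**Theorem 2.** *Over finite two-player probabilistic game structures, a formula $\phi$ of $\mathbb L$ is*

1. *universally preserved iff it is equivalent to a formula of $\mathbb U$;*
2. *existentially preserved iff it is equivalent to a formula of $\mathbb E$;*
3. *preserved iff it is equivalent to a finite conjunction of formulas of $\mathbb E$.*

*Proof.* Theorem 1 gives the three implications from right to left. For the others, we may assume by Lemma 5 that $\phi$ is $\emptyset$-free. Part (1) is then Corollary 2(1).

Let $\Psi$ consist of the path formulas quantified anywhere in $\phi$, together with their iterated derivatives. It is finite up to propositional equivalence. For $\psi\in\Psi$, put $\chi_\psi=\langle\!\langle\mathrm I\rangle\!\rangle^{>0}\psi$. Every atom in the unfolding of $\phi$ or of a $\chi_\psi$ has the form $\langle\!\langle\mathrm I\rangle\!\rangle^{\bowtie\alpha}\bigcirc\psi'$ with $\psi'\in\Psi$.

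Let $\Psi_0$ be the set of $\psi\in\Psi$ for which $\chi_\psi$ is existentially preserved. Take a variable $X_\psi$ for each $\psi\in\Psi_0$.

*Translating chains.* Let $\chi$ be an existentially preserved formula among $\phi$ and the $\chi_\psi$. By Lemma 9, $\chi\equiv\bigvee_\ell(\ell\wedge F_\ell)$, where each $F_\ell$ is a disjunction of chains over good atoms. If $\bot_\ell\models\chi$, we take $F_\ell=\mathit{true}$, as Corollary 1 allows. Using Lemma 8, translate each use of an atom $a=\langle\!\langle\mathrm I\rangle\!\rangle^{\bowtie\alpha}\bigcirc\psi$ as follows.

- If $\alpha=1$, a link $a^>\vee(a\wedge\kappa)$ becomes $\theta\wedge\kappa$, with $\theta\in\mathbb U$ equivalent to $a$.
- If $0<\alpha<1$, a link becomes $\mathsf{Tie}_{\bigcirc\psi^\flat,\alpha}(\kappa)$, and a strict atom becomes $\langle\!\langle\mathrm I\rangle\!\rangle^{>\alpha}\bigcirc\psi^\flat$.
- If $\alpha=0$, then $\psi\in\Psi_0$ and $a\equiv\mathsf{Pos}\,\chi_\psi$. The atom becomes $\mathsf{Pos}\,X_\psi$.

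This gives an expression $F_\chi(\vec X)$ in the grammar of $\mathbb E$, with $\chi\equiv F_\chi(\vec\chi)$ for $\vec\chi=(\chi_\psi)_{\psi\in\Psi_0}$. Variables occur in it only as $\mathsf{Pos}\,X_\psi$, and these occurrences lie under Boolean connectives only.

*Solving the equations.* The family $\vec\chi$ solves the system

$$X_\psi=F_{\chi_\psi}(\vec X)\qquad(\psi\in\Psi_0).$$

Let $\vec\xi$ be its least solution. A finite monotone system can be solved by nesting least fixed points one variable at a time [Bek84], so each $\xi_\psi$ is a formula of $\mathbb E$. By leastness, $\xi_\psi$ implies $\chi_\psi$.

For the converse, we first show by induction on $d$ that $s^{(d)}\models\chi_\psi$ implies $s^{(d)}\models\xi_\psi$, for all $s$ and all $\psi\in\Psi_0$. For $d=0$, this holds by the choice $F_\ell=\mathit{true}$. Suppose $s^{(d+1)}\models\chi_\psi$, so that it satisfies $F_{\chi_\psi}(\vec\chi)$. Its successors have the form $u^{(d)}$, and on them $\vec\chi$ implies $\vec\xi$. Hence $s^{(d+1)}$ satisfies $F_{\chi_\psi}(\vec\xi)$, which is equivalent to $\xi_\psi$.

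Now let $s\models\chi_\psi$. By Lemma 10, some $s^{(d)}$ satisfies $\chi_\psi$, and hence $\xi_\psi$. Since $s^{(d)}\sqsubseteq_{\mathsf f}s$, Theorem 1 gives $s\models\xi_\psi$. Thus $\chi_\psi\equiv\xi_\psi$.

*Conclusion.* If $\phi$ is existentially preserved, then $\phi\equiv F_\phi(\vec\xi)\in\mathbb E$. This proves part (2).

If $\phi$ is preserved, Lemma 7 writes it as a positive Boolean combination of labels and good atoms. By Lemma 8 and the above, each of these is equivalent to a formula of $\mathbb E$. For a non-strict atom, translate the link with $\kappa=\mathit{true}$. Since $\mathbb E$ is closed under disjunction, conjunctive normal form gives part (3). □

The simplest nested formulas are classified as follows.

**Corollary 3.** *The formula $\langle\!\langle\mathrm I\rangle\!\rangle^{\bowtie\alpha}\bigcirc\langle\!\langle\mathrm I\rangle\!\rangle^{\bowtie'\beta}\bigcirc p$, with neither threshold "$\ge0$" or "$>1$", is preserved iff the outer threshold is "$>0$" or the inner one is "$\ge1$".*

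*Proof.* In those two cases Theorem 1 applies. Otherwise let $\chi$ be the inner formula, so that $\chi^\flat=\mathit{true}$. Preservation would give $\chi\equiv\chi^\flat$ by Lemma 8 and Corollary 2(1), but $\chi$ is not valid. □

*Example 2.* The operator $\mathsf{Tie}$ cannot be replaced by plain tests $\langle\!\langle\mathrm I\rangle\!\rangle^{\ge\alpha}\psi$ with flat $\psi$. Take two propositions $p,q$ and let $\eta=\mathsf{Tie}_{\bigcirc p,1/2}(\mathsf{Pos}\,q)$. Let $r_p$ be the mix, with equal weights, of $\bot_\emptyset$ and $\mathrm{next}(\overline{\bot_{\{p\}}})$, and define $r_q$ likewise. Then $\eta$ fails at $r_p$ and at $r_q$, but holds at $r_p\sqcup r_q$.

These three states satisfy $\mathsf{Sure}\,\theta$ only for valid $\theta$, so they agree on $\mathbb U$. By Lemma 1, the value of a flat path formula at $r_p\sqcup r_q$ is the maximum of its values at $r_p$ and $r_q$, and the same holds for the gauge of any $\mathsf{Pos}$ formula. By induction, every formula of the modified grammar that holds at $r_p\sqcup r_q$ holds at $r_p$ or at $r_q$. So none is equivalent to $\eta$. □

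*Example 3.* Part (3) of Theorem 2 depends on the second player. Let $g=v_{\bigcirc p}$ and consider

$$\mathsf{Pos}\,\langle\!\langle\mathrm I\rangle\!\rangle^{>1/2}\bigcirc p\ \ \vee\ \ \mathsf{Sure}\,\langle\!\langle\mathrm I\rangle\!\rangle^{\ge1/2}\bigcirc p .$$

This formula passes from $s$ to $t$ whenever $s\sqsubseteq_{\mathsf f}t$ and II has no choice at $t$. Indeed, the first disjunct is in $\mathbb E$. If $s$ satisfies the second, convexity gives an outcome $\Delta$ at $t$ with $\Delta\cdot g\ge\frac12$. Then either $g>\frac12$ somewhere on $\lceil\Delta\rceil$, or $g=\frac12$ throughout it.

With the states of Example 1, however, $s_0\sqcap s_0\sqsubseteq_{\mathsf f}t_0\sqcap s_0$. The formula holds on the left and fails on the right, where II refutes each disjunct by a different choice of side. □

## 8 Conclusion and Future Work

We have determined which formulas of $\mathbb L$, and hence of I-PATL, are preserved by probabilistic alternating forward simulation on finite two-player structures. The conclusion of [ZP10, Theorem 1] holds exactly for the formulas expressible in $\mathbb U$. Between initial states, quantitative properties also survive, and they are exactly those expressible as conjunctions of formulas of $\mathbb E$.

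Several questions remain. Our proofs do not cover general negation, release, or non-strict thresholds on unbounded until, since Lemmas 6 and 10 rely on positivity and on witnesses of finite depth. Lemma 6 builds one-player states from one-player states, so Corollary 2(1) also holds for Markov decision processes. Example 3 shows that more formulas are preserved between states in that setting, and we have not characterized them. Finally, the proof of Theorem 2 gives no algorithm for recognizing preserved formulas, and we leave the decidability of that problem open.

## References

[AHKV98] R. Alur, T. A. Henzinger, O. Kupferman, and M. Y. Vardi. Alternating refinement relations. In *Proc. CONCUR*, LNCS 1466, pages 163–178. Springer, 1998.

[Bek84] H. Bekić. Definable operations in general algebras, and the theory of automata and flowcharts. In *Programming Languages and Their Definition*, LNCS 177, pages 30–55. Springer, 1984.

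[CL07] T. Chen and J. Lu. Probabilistic alternating-time temporal logic and model checking algorithm. In *Proc. FSKD*, pages 35–39. IEEE Computer Society, 2007.

[dAM04] L. de Alfaro and R. Majumdar. Quantitative solution of omega-regular games. *Journal of Computer and System Sciences*, 68(2):374–397, 2004.

[dAMRS08] L. de Alfaro, R. Majumdar, V. Raman, and M. Stoelinga. Game refinement relations and metrics. *Logical Methods in Computer Science*, 4(3), 2008.

[DH00] G. D'Agostino and M. Hollenberg. Logical questions concerning the $\mu$-calculus: interpolation, Lyndon and Łoś–Tarski. *Journal of Symbolic Logic*, 65(1):310–332, 2000.

[DvG10] Y. Deng and R. J. van Glabbeek. Characterising probabilistic processes logically. arXiv:1007.5188, 2010.

[FV18] G. Fontaine and Y. Venema. Some model theory for the modal $\mu$-calculus: syntactic characterisations of semantic properties. *Logical Methods in Computer Science*, 14(1), 2018.

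[HW52] M. Hausner and J. G. Wendel. Ordered vector spaces. *Proceedings of the American Mathematical Society*, 3:977–982, 1952.

[LSV07] N. A. Lynch, R. Segala, and F. W. Vaandrager. Observing branching structure through probabilistic contexts. *SIAM Journal on Computing*, 37(4):977–1013, 2007.

[Mai00] M. Maidl. The common fragment of CTL and LTL. In *Proc. FOCS*, pages 643–652. IEEE Computer Society, 2000.

[Seg95] R. Segala. A compositional trace-based semantics for probabilistic automata. In *Proc. CONCUR*, LNCS 962, pages 234–248. Springer, 1995.

[SL95] R. Segala and N. A. Lynch. Probabilistic simulations for probabilistic processes. *Nordic Journal of Computing*, 2(2):250–273, 1995.

[SZGN13] L. Song, L. Zhang, J. C. Godskesen, and F. Nielson. Bisimulations meet PCTL equivalences for probabilistic automata. *Logical Methods in Computer Science*, 9(2), 2013.

[ZP10] C. Zhang and J. Pang. On probabilistic alternating simulations. In *Proc. IFIP TCS*, IFIP AICT 323, pages 71–85, 2010. Statements and numbering are cited from arXiv:1003.0788.

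[ZP22] C. Zhang and J. Pang. Modal characterisation of simulation relations in probabilistic concurrent games. *Science of Computer Programming*, 2022.

## A  A proof of Lemma 5

Given a PGS $\mathcal G$, form $\mathcal G^+$ by adding the states $\bot_\ell$ and giving I one new action at every old state. The actions of II become pairs $(b,\ell)$. Old actions of I ignore $\ell$, and the new action leads to $\bot_\ell$. Write $s^+$ for the copy of $s$ in $\mathcal G^+$.

Clearly $s\sqsubseteq s^+$. Also $s^+\sqsubseteq s$, by the relation consisting of all pairs $(u^+,u)$ and $(\bot_{\mathcal L(u)},u)$. To see this, write a mixed action at $u^+$ as a mixture of the new action and an old mixed action $x$, and answer it by $x$. Given $y$ at $u$, answer by the product of $y$ with the label distribution of $\delta(u,x,y)$.

Let $\psi$ be $\emptyset$-free. If every sequence of states satisfies $\psi$, then $\langle\!\langle\emptyset\rangle\!\rangle^{\bowtie\alpha}\bigcirc\psi$ holds everywhere. Otherwise some sequence violates $\psi$. By Corollary 1 and positivity, so does the sequence of $\bot$-states with the same labels. From any state of $\mathcal G^+$, the two players can continue along that sequence with probability 1. So the formula fails throughout $\mathcal G^+$.

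In either case the formula is a constant on $\mathcal G^+$, and the constant does not depend on $\mathcal G$. Using (2), we can therefore remove the occurrences of $\langle\!\langle\emptyset\rangle\!\rangle$ from a formula $\phi$, innermost first. This gives an $\emptyset$-free formula $\phi^\circ$ that agrees with $\phi$ on every $\mathcal G^+$. If $\phi$ is preserved, then

$$s\models\phi\iff s^+\models\phi\iff s^+\models\phi^\circ\iff s\models\phi^\circ,$$

where the last step is Corollary 1. □

## B  A proof of Lemma 10

The pairs $(u^{(d)},u)$ form an ordinary simulation. For $d>0$, copy the mixed actions. For $d=0$, player II reproduces the distribution of labels.

Fix a PGS. We show by induction on an $\emptyset$-free formula that, for all large $d$, it has the same truth value at $u$ and $u^{(d)}$ for every state $u$. Only $\langle\!\langle\mathrm I\rangle\!\rangle^{\bowtie\alpha}\psi$ needs an argument. Suppose the claim holds for the leaves of $\psi$ whenever $d\ge d_0$.

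If $\psi$ is bounded with height $n$, then Lemma 2(1) and induction on $n$ give $v_\psi(u^{(d)})=v_\psi(u)$ for $d\ge d_0+n$.

If $\psi$ is unbounded, the threshold is strict. When $v_\psi(u)>\alpha$, Lemma 2(2) gives $k$ with $v_{\psi^k}(u)>\alpha$. By the bounded case, $v_\psi(u^{(d)})\ge v_{\psi^k}(u^{(d)})>\alpha$ for large $d$. The converse follows from $u^{(d)}\sqsubseteq u$ and Corollary 1. There are finitely many states $u$, so one bound on $d$ serves for all of them. □
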